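# Tied on-off loads with narrow hysteresis in power grids: negative droop, slow drift and concentration of switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-off loads with a common frequency threshold can chatter together, and the ideal network model then has a polytope of equilibrium allocations. We ask which loads keep switching when the threshold is replaced by a narrow hysteresis band. We consider a fixed network with linear swing and governor dynamics, bands of width $O(\varepsilon)$, band offsets and switching delays of size $O(\varepsilon^2)$, and a demand that no on-off combination of the tied loads meets. Hysteresis acts as a negative droop. As $\varepsilon\to0$, the allocation follows an explicit gradient flow with absorbing faces on the time scale $\varepsilon^{-2}$. If the delays are below an explicit local bound, this flow ends at a vertex unless it starts in a closed null set. For small $\varepsilon$, the network then converges to a limit cycle in which exactly one load switches. Under the same bound, every solution ends within $O(\varepsilon)$ of one of finitely many allocations. The bound is sharp: two tied loads with equal band centres that exceed it share the switching forever, for suitable demands and initial states.

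## I. Introduction

**Motivation and literature review:** Frequency-responsive loads can take part in primary frequency control, and with continuous demand they can steer the network to an optimal allocation [2]. Many loads, however, are either on or off. Kasis, Monshizadeh and Lestas [1] studied such loads in primary control; see [3], [4] for secondary control. They proved that loads with fixed thresholds preserve the convergence of Filippov solutions, although they may chatter. They also proved that hysteresis removes the chattering, and that an equilibrium exists if the bands are wide enough. They observed limit cycles numerically and eliminated them by supplying the loads with the aggregate demand. A switching delay is mentioned in [1] as an alternative to hysteresis.

This leaves open what the unmodified hysteretic network does when it has no equilibrium. Suppose that several loads have the same threshold, for instance because they have the same cost per unit. The ideal model then has a polytope of Lyapunov stable equilibria, and at an interior point all the tied loads chatter. One might expect a narrow band to leave them cycling at nearly their ideal duty. We show that this is false in the long run.

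Classical regularization theorems [5], [6] concern bounded time intervals, on which the allocation does not move. Work on intersecting switching surfaces [7], [8] asks which sliding velocity a regularization selects, whereas here that velocity is zero and the selection occurs at second order. Averaging has been applied to chattering caused by fast actuators [9]. For a single relay, the dependence of the mean input on the duty cycle is classical [10], [11], and our formula (5) is an expansion of that characteristic. The limiting equation that we obtain resembles the lattice coarsening model of [12]. To our knowledge, the long-run effect of this characteristic on a network of relays has not been determined.

**Contribution:** We fix the network, let the bands shrink, and take offsets and delays of the order of the squared band width. We assume that the ideal model requires some load to take a fractional value. The results are as follows.

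1. We derive the slow dynamics of the allocation from any initial state, including the passages in which loads stop switching (Theorem 1).
2. We show that each vertex of the polytope carries an attracting limit cycle with one switching load (Proposition 1). For delays below an explicit bound, almost every slow path ends at a vertex, and we locate the long-run allocation of every solution (Theorem 2).
3. We show that the delay bound is sharp (Theorem 3).

**Paper structure:** Sections II and III describe the network and the ideal loads. Section IV introduces hysteresis and the slow dynamics, and Section V treats the long-run behavior. Section VI gives an example and Section VII concludes. All proofs are in the Appendix.

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Index sets used as subscripts select subvectors and submatrices. The symbols $M,A,\tau,\alpha$ denote diagonal matrices with entries $M_j,A_j,\tau_j,\alpha_j$.

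## II. Network model

We use the lossless, linearized model of [1] on a connected graph with bus set $N$. Let $L$ be the Laplacian weighted by the line susceptances, and let $f_j$ be the net power leaving bus $j$. Then

$$
\dot f=L\omega,\qquad M\dot\omega=-p^L+p^M-A\omega-d-f,\qquad \tau\dot p^M=-p^M-\alpha\omega, \tag{1}
$$

with $\mathbf 1^Tf=0$. Here $\omega$ is the frequency deviation, $p^M$ the generation, $d$ the controllable demand and $p^L$ a constant load. The inertias $M_j$, dampings $A_j$, time constants $\tau_j$ and droop gains $\alpha_j$ are positive. We put

$$
\ell=\mathbf 1^Tp^L,\qquad \mathcal D=\sum_j(A_j+\alpha_j).
$$

For vectors with zero sum we use the norm $\|e\|_*^2=e^TL^+e$, where $L^+$ is the pseudoinverse of $L$.

## III. On-off loads with tied thresholds

Each bus $j$ in a set $N_c\subseteq N$ has one load, of size $\bar d_j>0$ and nominal threshold $\bar\omega_j$. The *ideal system* is (1) with $d_j\in F_j(\omega_j)$, where

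$$
F_j(\omega_j)=\begin{cases}\{0\},&\omega_j<\bar\omega_j,\\ [0,\bar d_j],&\omega_j=\bar\omega_j,\\ \{\bar d_j\},&\omega_j>\bar\omega_j,\end{cases} \tag{2}
$$

and $F_j=\{0\}$ for $j\notin N_c$.

### A. Equilibria

The equilibrium frequency is the unique number $\omega^*$ for which $P:=-\ell-\mathcal D\omega^*$ belongs to $\sum_jF_j(\omega^*)$. The *tied loads* are those in

$$
S=\{j\in N_c:\bar\omega_j=\omega^*\}.
$$

We use the coordinates $z=(x,w,q)$, where

$$
x=-p^L-(A+\alpha)\omega^*\mathbf 1-f,\qquad w=\omega-\omega^*\mathbf 1,\qquad q=p^M+\alpha\omega^*\mathbf 1 .
$$

Then $\mathbf 1^Tx=P$, and (1) becomes

$$
\dot x=-Lw,\qquad M\dot w=x-d-Aw+q,\qquad \tau\dot q=-q-\alpha w. \tag{3}
$$

We call $x$ the *allocation*. When $w$ and $q$ are small, $x_j$ is close to the local time average of $d_j$. The ideal equilibria are the points $(p,0,0)$ with $p$ in the polytope

$$
\Pi=\{p:\ \mathbf 1^Tp=P,\ \ p_j\in F_j(\omega^*)\text{ for all }j\}.
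$$

For $p\in\Pi$, let $J(p)=\{j\in S:0<p_j<\bar d_j\}$ be the set of fractional loads, and let $K(p)=N\setminus J(p)$. The following is assumed throughout.

**Assumption 1.** $J(p)\neq\emptyset$ for every $p\in\Pi$.

A group of loads with a common threshold is tied for an interval of values of $\ell$, and Assumption 1 excludes only finitely many of these values.

Faces are taken to be relatively open. The face containing $p$ consists of the points of $\Pi$ that have the same set $J$ and agree with $p$ on $K$. Its dimension is $|J|-1$, so a vertex has exactly one fractional load.

### B. Convergence

**Lemma 1.** *The ideal system has a unique solution from each initial state. It converges to an equilibrium $(x^\infty,0,0)$, and $x^\infty$ depends continuously on the initial state.*

Convergence is Theorem 1 of [1]. We reprove it because we need an exponential estimate.

## IV. Hysteresis on controllable loads

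### A. System description

Fix $a_j>0$, $r_j\ge0$ and $\gamma_j\in\mathbb R$. For $\varepsilon>0$, load $j$ has thresholds and delay

$$
\omega_j^1=\bar\omega_j+\varepsilon^2\gamma_j+\varepsilon a_j,\qquad \omega_j^0=\bar\omega_j+\varepsilon^2\gamma_j-\varepsilon a_j,\qquad \delta_j=\varepsilon^2r_j. \tag{4}
$$

Its band has width $h_j=2\varepsilon a_j$ and offset $\varepsilon^2\gamma_j$.

**Definition 1.** A *solution* satisfies (3) on $[0,\infty)$ with right-continuous, piecewise constant demands $d_j\in\{0,\bar d_j\}$ that obey two rules.

- **(R1)** Load $j$ switches on at time $t$ only if $t\ge\delta_j$ and $\omega_j\ge\omega_j^1$ throughout $[t-\delta_j,t]$. The rule for switching off is the same, with $\omega_j\le\omega_j^0$.
- **(R2)** If $t>\delta_j$ and $\omega_j>\omega_j^1$ throughout $[t-\delta_j,t]$, then the load is on at time $t$. If instead $\omega_j<\omega_j^0$ throughout, it is off.

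For $\delta_j=0$ this is the hysteresis of [1], and $\delta_j>0$ adds the delay of [1, Remark 1]. Switching at the first permitted time produces a solution from every $z(0)$. Indeed, the state is bounded on bounded intervals, and $\omega_j$ must cross the band between two switches of load $j$. Our results apply to all solutions.

### B. Slow dynamics

For $j\in S$ and $0<x<\bar d_j$, define

$$
\phi_j(x)=\gamma_j+\frac{r_j}{M_j}\Big(x-\frac{\bar d_j}{2}\Big)+\frac{A_ja_j^2}{3}\Big(\frac1x-\frac1{\bar d_j-x}\Big). \tag{5}
$$

We will show that a cycling load with allocation $x_j$ holds the mean of $w_j$ at $\varepsilon^2\phi_j(x_j)$, to leading order.

**Remark 1.** The delay term in (5) increases with $x$, like an ordinary droop, while the hysteresis term decreases. At low duty, damping slows the frequency as it climbs through the band, so it spends more time in the upper half. The bus then advances in phase and exports power, which lowers its duty further.

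For nonempty $J\subseteq N$ and $K=N\setminus J$, the matrix $L_{KK}$ is positive definite. Let

$$
L^J=L-L_{NK}L_{KK}^{-1}L_{KN},
$$

with $L^N=L$. This is the Kron reduction of $L$ to $J$ [13], padded with zero rows and columns. Hence $L^J\phi(x)$ involves only the values $\phi_j(x_j)$ with $j\in J$.

**Definition 2.** A *slow path* is a continuous map $X:[0,\infty)\to\Pi$ such that each $s_0\ge0$ has a right neighborhood on which

$$
X'=-L^J\phi(X),\qquad J=J(X(s_0)). \tag{6}
$$

A coordinate that reaches $0$ or $\bar d_j$ stays there, so the path visits faces of decreasing dimension. From $L^+L=I-\mathbf 1\mathbf 1^T/|N|$ we obtain

$$
e^TL^+L^J=e^T\qquad\text{whenever } e_K=0\text{ and }\mathbf 1^Te=0. \tag{7}
$$

On each face, (6) is therefore steepest descent, in the norm $\|\cdot\|_*$, of

$$
\sum_{j\in J}\Big[\gamma_jx_j+\frac{r_j}{2M_j}\Big(x_j-\frac{\bar d_j}2\Big)^2+\frac{A_ja_j^2}{3}\ln\big(x_j(\bar d_j-x_j)\big)\Big].
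$$

The last term is a logarithmic barrier with its sign reversed, so it draws the path toward the boundary.

**Theorem 1.** *Let Assumption 1 hold. There is a unique slow path from each point of $\Pi$. Fix an initial state, and let $X$ be the slow path from its ideal limit $x^\infty$. Then, for every $T>0$, the solutions from this state satisfy*

$$
\sup_{\varepsilon^{-1/2}\le t\le T\varepsilon^{-2}}|x(t)-X(\varepsilon^2t)|\longrightarrow0\qquad\text{as }\varepsilon\to0. \tag{8}
$$

The main difficulty is that (5) is singular where a load stops cycling. Averaging fails there, and the resulting transients can make other loads switch again. Lemma 4 in the Appendix controls these events.

## V. Concentration and sharing of switching

### A. Limit cycles

**Proposition 1.** *Let Assumption 1 hold, and let $v$ be a vertex of $\Pi$ with $J(v)=\{j\}$.*

*(a) For all small $\varepsilon$ there is a periodic solution $\Gamma_v$, within $O(\varepsilon)$ of $(v,0,0)$, in which only load $j$ switches. Its period is*

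$$
\frac{h_jM_j\bar d_j}{v_j(\bar d_j-v_j)}+O(\varepsilon^2).
$$

*It attracts all solutions that start in a neighborhood of $(v,0,0)$ independent of $\varepsilon$.*

*(b) Fix an initial state whose slow path first reaches $v$ at time $s^*$. For all small $\varepsilon$, its solutions converge to $\Gamma_v$. The last switch of a load other than $j$, if there is one, occurs at time $(s^*+o(1))\varepsilon^{-2}$.*

For example, take $m$ equal tied loads whose total allocation lies between $k$ and $k+1$ load sizes. They have at least $m\binom{m-1}{k}$ coexisting attracting cycles.

### B. Short delays

**Design Condition 1.** For every $j\in S$,

$$
\delta_j<\delta_j^c:=\frac{2M_jA_jh_j^2}{3\bar d_j^{\,2}}. \tag{9}
$$

Both sides are proportional to $\varepsilon^2$, so the condition does not depend on $\varepsilon$. It always holds for pure hysteresis.

The largest value of $\phi_j'$ is attained at $\bar d_j/2$ and equals $(\delta_j-\delta_j^c)/(\varepsilon^2M_j)$. Under (9), there is thus a $\kappa>0$ with $\phi_j'\le-\kappa$ for all $j\in S$, and each $\phi_j$ maps $(0,\bar d_j)$ onto $\mathbb R$. Each face $\mathcal F$ then contains exactly one point $x^{\mathcal F}$ at which the values $\phi_j(x_j)$, $j\in J$, coincide. We call it the *centre* of $\mathcal F$. A vertex is its own centre.

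**Theorem 2.** *Let Assumption 1 and Design Condition 1 hold.*

*(a) There is a closed set $\mathcal Z\subset\Pi$ such that every slow path starting outside $\mathcal Z$ reaches a vertex in finite time. The set $\mathcal Z$ contains no vertex, and it meets each face of dimension $k\ge1$ in a set of Hausdorff dimension at most $k-1$. Hence, for each initial state with $x^\infty\notin\mathcal Z$ and all sufficiently small $\varepsilon$, the solutions converge to a limit cycle in which exactly one load switches.*

*(b) There are $C,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every solution from every initial state satisfies*

$$
\limsup_{t\to\infty}|x(t)-x^{\mathcal F}|\le C\varepsilon
$$

*for some face $\mathcal F$. The loads that switch infinitely often are exactly those in $J(x^{\mathcal F})$.*

**Remark 2.** Suppose that the nominal thresholds are the loads' costs per unit and that the droop gains are chosen as in [1, Theorem 5]. By the KKT conditions in [1], $\Pi$ is then the set of optimal load allocations of the relaxed allocation problem. The design in [1] ranks the loads centrally and breaks ties arbitrarily. Theorem 2(a) shows that plain hysteresis breaks the ties itself and reaches a basic optimal solution. The cost is that one device carries all the switching.

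### C. Longer delays

**Theorem 3.** *(a) Let Assumption 1 hold. Let $p\in\Pi$ be such that, for $j\in J(p)$, the values $\phi_j(p_j)$ coincide and $\phi_j'(p_j)>0$. Then $p$ has a neighborhood $U$ in $\Pi$ with the following property. For each initial state with $x^\infty\in U$ and all small $\varepsilon$,*

$$
\limsup_{t\to\infty}|x(t)-p|\le C\varepsilon,
$$

*and exactly the loads in $J(p)$ switch infinitely often.*

*(b) Let $J$ be a set of at least two loads with equal nominal thresholds and equal offsets, and suppose that $\delta_j>\delta_j^c$ for all $j\in J$. Then, for an open interval of values of $\ell$, the hypotheses of (a) hold at a point $p$ with $J(p)=J$.*

The constant $2/3$ in (9) therefore cannot be increased.

**Remark 3.** The results are asymptotic for a fixed network. They concern bands narrower than the width $\bar d_j/\mathcal D$ that guarantees an equilibrium in [1, Theorem 2], and they do not cover offsets of order $\varepsilon$. The exceptional set is described in terms of $x^\infty$. The initial states with $x^\infty\notin\mathcal Z$ form an open set containing almost every ideal equilibrium, but we do not prove that this set has full measure in the whole state space. Nor do we exclude small attractors within $O(\varepsilon)$ of centres other than vertices.

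## VI. A two-bus example

Consider two identical buses with tied loads and zero offsets, joined by a line of susceptance $B$. Let $0<P<\bar d$, $R=2\bar d-P$ and $u=x_1-x_2$. In the original time variable, (6) reads

$$
\dot u=2Bu\left[\frac{Ah^2}{3}\Big(\frac1{P^2-u^2}+\frac1{R^2-u^2}\Big)-\frac{\delta}{M}\right],\qquad |u|<P. \tag{10}
$$

Let $\delta=0$, and suppose that the ideal limit has $0<|u_0|<P$. The load with the larger share takes over. The other switches off for the last time at

$$
t=\frac{3+o(1)}{2ABh^2}\int_{|u_0|}^{P}\frac{(P^2-u^2)(R^2-u^2)}{u\,(P^2+R^2-2u^2)}\,du .
$$

This time is independent of the inertia and the governors, to leading order. A perfectly symmetric solution keeps both loads switching, so the set $\mathcal Z$ cannot be omitted from Theorem 2.

Equal sharing becomes attracting when $\delta>\frac13MAh^2(P^{-2}+R^{-2})$. This bound tends to $\delta^c$ as $P\to\bar d$.

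## VII. Conclusion

In a fixed linear network, narrow hysteresis moves the allocation among tied loads by an amount that does not vanish with the band width. The motion follows an explicit gradient flow. With short delays, and outside an exceptional set of ideal limits, it leaves a single load cycling. Delays above $2M_jA_jh_j^2/(3\bar d_j^2)$ can sustain sharing. Thus the two remedies for chattering discussed in [1] have opposite effects on the long-run distribution of switching.

## Appendix

Throughout, $\varepsilon$ is small. The letters $c,C$ denote positive constants that may change from line to line. They are independent of $\varepsilon$, of time and of the solution, unless stated otherwise.

*Proof of Lemma 1:* Existence is standard [5]. For differences of states, put

$$
\|z\|^2=\|x\|_*^2+w^TMw+q^T\tau\alpha^{-1}q .
$$

The difference of any two trajectories of (3) satisfies

$$
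\tfrac12\tfrac{d}{dt}\|\Delta z\|^2=-\Delta w^TA\Delta w-\Delta q^T\alpha^{-1}\Delta q-\Delta w^T\Delta d. \tag{11}
$$

For ideal solutions, $\Delta w^T\Delta d\ge0$, so their distance is nonincreasing. This gives uniqueness, and it gives continuity of $x^\infty$ once convergence is known.

Let $\rho(t)$ be the distance in this norm from $z(t)$ to the set of equilibria, and let $Q=\int_0^1(|w|^2+|q|^2)\,dt$. Comparison with the equilibrium nearest to $z(0)$ gives $\rho(1)^2\le\rho(0)^2-cQ$.

Fix a smooth function $\varphi\ge0$ with support in $(0,1)$ and integral one. Multiplying the equation for $w$ by $\varphi$ and integrating by parts gives

$$
\int\varphi\,(x-d)\,dt=O(\sqrt Q).
$$

Moreover, $x$ varies by $O(\sqrt Q)$ on $[0,1]$, and $\operatorname{dist}(d_j,F_j(\omega^*))\le C|w_j|$. Hence $x(t)$ is within $C\sqrt Q$ of the box $\prod_jF_j(\omega^*)$ for all $t\in[0,1]$.

By Hoffman's theorem [14], the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Thus $\operatorname{dist}(x(t),\Pi)\le C\sqrt Q$. Choosing $t$ with $|w(t)|^2+|q(t)|^2\le Q$ gives $\rho(1)^2\le\rho(t)^2\le CQ$. Therefore

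$$
\rho(1)\le\theta\rho(0)\qquad\text{for a fixed }\theta<1. \tag{12}
$$

After time $t$, the solution stays within $\rho(t)$ of the equilibrium nearest to $z(t)$. It therefore converges exponentially to an equilibrium. ∎

We say that a solution is *settled at* $t_0\ge1$ if

$$
|w|,\ |q|,\ \operatorname{dist}(x,\Pi)\le C_0\varepsilon\qquad\text{for all }t\ge t_0-1 .
$$

**Lemma 2.** *There is a $C_0$ such that, for small $\varepsilon$, every solution is settled at some time. Uniformly over bounded sets of initial states, solutions are settled at $t_\varepsilon=\varepsilon^{-1/2}$ for small $\varepsilon$, and $x(t_\varepsilon)\to x^\infty$.*

*Proof:* Compare $z$ on $[t,t+1]$ with the ideal solution $z'$ that has $z'(t)=z(t)$. The demands are bounded, so (11) and (12) give $\rho(t+1)\le\theta\rho(t)+C$. Every solution therefore enters a fixed ball and stays there, after a time bounded in terms of $z(0)$ alone.

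In that ball $|\dot w|\le C$. By (R2), we then have $d_j\in F_j(\omega_j+e_j)$ for some $|e_j|\le C\varepsilon$. Whenever $|\Delta w_j|>C\varepsilon$, it follows that $\Delta w_j\Delta d_j\ge0$. Integrating from the last time at which $|\Delta w_j|\le C\varepsilon$ gives

$$
|\Delta w_j(s)|\le C\varepsilon+C\int_t^s\|\Delta z\| .
$$

The equations for $x$ and $q$ do not contain $d$. Gronwall's inequality thus gives $\|\Delta z\|\le C\varepsilon$ on $[t,t+1]$. Hence $\rho(t+1)\le\theta\rho(t)+C\varepsilon$, which proves both claims about settling.

Finally, compare $z$ with the ideal solution from $z(0)$, allowing the constants to depend on a bound for $z(0)$. The same argument gives $-\Delta w^T\Delta d\le C\varepsilon$ for $t>\max_j\delta_j$, and this term is bounded before then. By (11), $\|\Delta z(t_\varepsilon)\|^2\le C\varepsilon^{1/2}$. ∎

Once a solution is settled, $\dot x$ and $\dot q$ are $O(\varepsilon)$, and $\dot w$ is bounded. By (R2), the loads outside $S$ are then constant at their ideal values. A *phase* of load $j$ is a maximal interval on which $d_j$ is constant.

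**Lemma 3.** *Fix $j\in S$ and $\beta>0$, and let the solution be settled at $t_1$. Constants may depend on $\beta$.*

*(a) From time $t_1-\frac12$ on, $w_j=\varepsilon a_j+O(\varepsilon^2)$ at each switch on, and $w_j=-\varepsilon a_j+O(\varepsilon^2)$ at each switch off. Suppose that $|x_j(t)-d_j(t)|\ge\beta$ at some $t\ge t_1$. Then the phase containing $t$ has length between $c\varepsilon$ and $C\varepsilon$, and the integral of $w_j$ over it is $O(\varepsilon^3)$.*

*(b) If $\beta\le x_j\le\bar d_j-\beta$ on $[t_1,t_2]$, then*

$$
\Big|\int_{t_1}^{t_2}\big(w_j-\varepsilon^2\phi_j(x_j)\big)\,dt\Big|\le C\big(\varepsilon^2+\varepsilon^3(t_2-t_1)\big). \tag{13}
$$

*Proof:* We drop the index $j$. By (R1), the frequency has reached the threshold at a switch. By (R2), it has not passed the threshold by more than $C\delta$. This proves the first claim.

Let $g=x(t)-d(t)$. During the phase, and within unit distance of $t$, we have $M\dot w=g+O(\varepsilon)$. Since $|w|\le C_0\varepsilon$, the phase has length $O(\varepsilon)$. It crosses the band, so its length is

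$$
T_g=\frac{2\varepsilon aM}{|g|}+O(\varepsilon^2).
$$

During the phase, $x+q$ varies by $O(\varepsilon^2)$. Hence $M\dot w=g_0-Aw+O(\varepsilon^2)$ for a constant $g_0=g+O(\varepsilon)$. Let $w_s,w_e$ be the initial and final values of $w$. Taking $w$ as the variable of integration gives

$$
\int w\,dt=\frac M{g_0}\left[\frac{w_e^2-w_s^2}{2}+\frac{A(w_e^3-w_s^3)}{3g_0}\right]+O(\varepsilon^4). \tag{14}
$$

Since $w_e+w_s=O(\varepsilon^2)$, this is $O(\varepsilon^3)$, which proves (a).

For (b), $w$ is strictly monotone in each phase. By (R1) and (R2), each switch occurs exactly $\delta$ after the threshold is crossed. The maximum and minimum in a cycle are therefore

$$
\varepsilon a+\varepsilon^2\Big(\gamma+\frac{rx}{M}\Big)+O(\varepsilon^3),\qquad -\varepsilon a+\varepsilon^2\Big(\gamma-\frac{r(\bar d-x)}{M}\Big)+O(\varepsilon^3).
$$

Their midpoint is $\varepsilon^2\psi+O(\varepsilon^3)$, where $\psi=\gamma+r(x-\bar d/2)/M$. By (14), the integral over either phase is

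$$
\varepsilon^2T_g\Big(\psi+\frac{Aa^2}{3g}\Big)+O(\varepsilon^4).
$$

Here $g=x$ for the off phase and $g=x-\bar d$ for the on phase. We add the two contributions and use

$$
\frac{x^{-2}-(\bar d-x)^{-2}}{x^{-1}+(\bar d-x)^{-1}}=\frac1x-\frac1{\bar d-x}.
$$

Each complete cycle thus contributes $O(\varepsilon^4)$ to the integral in (13). There are at most $C(t_2-t_1)/\varepsilon$ complete cycles, and the two incomplete ones contribute $O(\varepsilon^2)$. ∎

The next lemma shows that the faces of $\Pi$ are absorbing.

**Lemma 4.** *Fix $p\in\Pi$, and write $J=J(p)$, $K=K(p)$ and $y=x_K-p_K$. There are $\eta_p,C>0$, depending on $p$, with the following property for small $\varepsilon$. Let a solution be settled at $t_0$ and satisfy $|x-p|\le\eta_p$ on $[t_0,t_1]$, where $t_1\le\infty$. Then*

$$
|y|\le C(|y(t_0)|+\varepsilon)\qquad\text{on }[t_0,t_1].
$$

*Moreover, from time $t_0+C(1+|y(t_0)|^2/\varepsilon^2)$ until $t_1$, we have $d_K=p_K$, $|y|\le C\varepsilon$, and $|w_k|\le\varepsilon a_k/2$ for $k\in K\cap S$.*

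*Proof:* Assume that $K\neq\emptyset$, since otherwise there is nothing to prove. Choose $\beta>0$ such that $2\beta\le p_j\le\bar d_j-2\beta$ for $j\in J$, and $2\beta\le\bar d_k$ for $k\in S$. Take $\eta_p\le\beta/2$. The constants below do not depend on $\eta_p$, which we reduce at the end.

A *pulse* is a phase of a load $k\in K$ during which $d_k\ne p_k$. Only loads in $K\cap S$ have pulses. On $[t_0,t_1+3]$, Lemma 3(a) applies to every pulse, and Lemma 3(b) applies to every load in $J$.

Fix $t\in[t_0,t_1]$, consider the window $[t,t+3]$, and put $Y=|y(t)|+\varepsilon$. On any subinterval of the window, the equation for $w_k$ gives

$$
\int(d_k-p_k)=\int y_k+O(\varepsilon). \tag{15}
$$

Since pulses have length at least $c\varepsilon$, at most $CY/\varepsilon$ of them meet the window.

**Part (a): an energy inequality.** Let $\hat w_k=\varepsilon a_k$ during the pulses of load $k$, and let $\hat w_k=w_k$ otherwise. Define

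$$
W=\tfrac12y^TL_{KK}^{-1}y+\tfrac12\sum_{k\in K}\Big(M_k\hat w_k^2+\frac{\tau_k}{\alpha_k}q_k^2\Big).
$$

Then $c|y|^2\le W\le C(|y|^2+\varepsilon^2)$. Between switches,

$$
\dot W=-\sum_{k\in K}\Big(A_kw_k^2+\frac{q_k^2}{\alpha_k}\Big)-y^TL_{KK}^{-1}L_{KJ}w_J-\sum_{k\text{ in a pulse}}w_k(y_k+q_k-A_kw_k).
$$

On any subinterval of the window, the jumps of $W$ and the last two terms each contribute $O(\varepsilon^2Y)$:

- Each jump of $W$ is $O(\varepsilon^3)$ by Lemma 3(a), and there are $O(Y/\varepsilon)$ jumps.
- By (13), the primitive of $w_J$ on the window is $O(\varepsilon^2)$. Also $y=O(Y)$ and $\dot y=O(\varepsilon)$. Integration by parts bounds the second term.
- During a complete pulse, $y_k+q_k$ is bounded and varies by $O(\varepsilon^2)$, while $\int w_k$ and $\int w_k^2$ are $O(\varepsilon^3)$. Such a pulse contributes $O(\varepsilon^3)$. Each load has at most two incomplete pulses, and each of these contributes $O(\varepsilon^2Y)$.

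Thus, for $t\le s\le s'\le t+3$,

$$
W(s')\le W(s)-c_1\int_s^{s'}\big(|w_K|^2+|q_K|^2\big)+C_1\varepsilon^2Y. \tag{16}
$$

**Part (b): a lower bound on the dissipation.** Let $Q$ be the integral in (16) over the whole window.

Suppose that $\nu\ge1$ pulses of some load $k$ meet $[t+1,t+2]$. Applying (15) on that interval gives $|y_k|\le C\nu\varepsilon$ throughout the window. Hence $|\dot w_k|\le C\nu\varepsilon$ outside the pulses of load $k$.

After each pulse, $w_k$ must cross the band before another pulse can start. Each of the $\nu$ pulses is therefore followed by an interval of length $c/\nu$ on which $|w_k|\ge\varepsilon a_k/2$. Taking $c\le1/2$, these intervals are disjoint and lie in the window. Hence $Q\ge c_2\varepsilon^2$ for some $c_2>0$.

Suppose instead that no pulse meets $[t+1,t+2]$. The test function used for Lemma 1, translated to this interval, gives $\int\varphi y=O(\sqrt Q)$. By (13), $y$ varies there by $O(\sqrt Q+\varepsilon^2)$. Choosing $s$ in the interval with $|w_K(s)|^2+|q_K(s)|^2\le Q$, we obtain

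$$
W(s)\le C_2(Q+\varepsilon^4).
$$

**Part (c): iteration.** Put $\mu=\min_{k\in S}M_ka_k^2/32$. Reduce $c_2$ so that $C_2c_2\le\mu/2$, and set $c_3=\min\{c_1c_2/2,\mu\}$. Take $\eta_p$ and $\varepsilon$ so small that $C_1Y\le c_3$.

If $Q\ge c_2\varepsilon^2$, then (16) gives $W(t+3)\le W(t)-c_3\varepsilon^2$. Otherwise, part (b) gives a time $s$ in the window with $W(s)\le\mu\varepsilon^2$, and (16) gives $W(t+3)\le2\mu\varepsilon^2$. In both cases,

$$
W(t+3)\le\max\{W(t)-c_3\varepsilon^2,\ 2\mu\varepsilon^2\},\qquad \sup_{[t,t+3]}W\le W(t)+\mu\varepsilon^2 .
$$

Iteration proves the first claim. It also gives $W\le3\mu\varepsilon^2$ from time $t_0+3+3W(t_0)/(c_3\varepsilon^2)$ on. This implies $|y|\le C\varepsilon$ and $|\hat w_k|<\varepsilon a_k/2$ for $k\in K\cap S$. In particular, there are no pulses. ∎

In the setting of Lemma 4, define

$$
\xi=x-L_{NK}L_{KK}^{-1}y .
$$

Then $\xi_K=p_K$, $\mathbf 1^T\xi=P$ and $\xi=x+O(|y|)$. Direct differentiation gives $\dot\xi=-L^Jw$. By (13), for $t_0\le t\le t'\le t_1$,

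$$
\xi(t')-\xi(t)=-\varepsilon^2\int_t^{t'}L^J\phi(x)+O\big(\varepsilon^2+\varepsilon^3(t'-t)\big). \tag{17}
$$

**Lemma 5.** *Let $\varepsilon_m\to0$, and let $z_m$ be solutions settled at $t_m$ with $x_m(t_m)\to p_0$. Then there is a unique slow path from $p_0$, and $X_m(s)=x_m(t_m+s/\varepsilon_m^2)$ converges to it locally uniformly.*

*Proof:* Two slow paths that agree at some time agree on a right neighborhood of it, because (6) is smooth on each face. Continuity then gives uniqueness.

Fix $p\in\Pi$, and suppose that $|X_m(s_0)-p|\le\eta$. As long as $X_m$ stays within $\eta_p$ of $p$ and $0\le s-s_0\le1$, Lemma 4 and (17) give

$$
\Big|X_m(s)-X_m(s_0)+\int_{s_0}^sL^{J(p)}\phi(X_m)\Big|\le C_p(\eta+\varepsilon_m). \tag{18}
$$

The integrand is bounded in this ball. For small $\eta$ and $\varepsilon_m$, the path therefore cannot leave the ball before time $s_0+s_p$, where $s_p>0$ depends only on $p$.

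Given $\zeta>0$, cover $\Pi$ by finitely many open balls whose centres $p$ and radii $\eta$ are as above and satisfy $C_p\eta\le\zeta$. For large $m$, these balls contain the range of $X_m$. By (18), we then have $|X_m(s)-X_m(s_0)|\le3\zeta$ whenever $s-s_0\ge0$ is small, uniformly in $s_0$ and in large $m$. The sequence is thus equicontinuous.

Let $X$ be any subsequential limit. Applying (18) with $p=X(s_0)$ and $\eta\to0$ shows that $X$ is a slow path. Uniqueness gives convergence of the whole sequence. ∎

*Proof of Theorem 1:* Apply Lemmas 2 and 5 with $t_m=t_{\varepsilon_m}$, noting that $\varepsilon^2t_\varepsilon\to0$. Every $p\in\Pi$ is the ideal limit of the initial state $(p,0,0)$, so a slow path exists from every point. ∎

*Proof of Proposition 1:* Apply Lemma 4 with $p=v$. Since $J=\{j\}$ and $\mathbf 1^T(x-v)=0$, we have $|x-v|\le C|y|$. A solution that is settled at $t_0$, with $|x(t_0)-v|$ small enough, can therefore never leave the ball of radius $\eta_v$. It satisfies

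$$
|x(t)-v|\le C(|x(t_0)-v|+\varepsilon)\qquad\text{for all }t\ge t_0. \tag{19}
$$

All loads other than $j$ stop switching by time $t_0+C(1+|x(t_0)-v|^2/\varepsilon^2)$.

From then on, $\chi=(y,w_K,q)$ is $O(\varepsilon)$ and obeys

$$
\dot\chi=H\chi+bw_j,\qquad M_j\dot w_j=v_j-\mathbf 1^Ty+q_j-A_jw_j-d_j,
$$

for a constant matrix $H$ and vector $b$. The matrix $H$ is Hurwitz. Indeed, when $w_j=0$, the coordinate $q_j$ decays, and $W$ decreases at the rate $\sum_K(A_kw_k^2+q_k^2/\alpha_k)$. This rate vanishes along a trajectory only if $y,w_K,q_K$ all vanish.

As is usual for relay oscillations [15], consider the return map $R_\varepsilon(\chi)$ between upward crossings of $w_j=0$. It is composed of flows for time $\delta_j$ and flows up to transversal hitting times. It therefore extends smoothly to a neighborhood of $(\chi,\varepsilon)=(0,0)$, with $R_0$ the identity.

The return time is $\varepsilon T(\chi)+O(\varepsilon^2)$, where $T$ is smooth and

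$$
T(0)=2a_jM_j\big(v_j^{-1}+(\bar d_j-v_j)^{-1}\big).
$$

It follows that

$$
R_\varepsilon(\chi)=\chi+\varepsilon T(\chi)H\chi+O(\varepsilon^2)\qquad\text{in }C^1 .
$$

In a quadratic Lyapunov norm for $H$, this map has Lipschitz constant at most $1-c\varepsilon$ on a fixed small ball about zero. Since $R_\varepsilon(0)=O(\varepsilon^2)$, it maps the ball into itself and has a unique fixed point, of size $O(\varepsilon)$.

Every solution considered above converges to the corresponding periodic orbit $\Gamma_v$, and such solutions exist by Lemma 2. The orbit inherits the bound $|w_k|\le\varepsilon a_k/2$ for $k\in K\cap S$, so it is a solution of the full system.

Ideal solutions that start near $(v,0,0)$ stay near it. Lemma 2 therefore completes the proof of (a).

For (b), Lemmas 2 and 5 give $x(t_\varepsilon+s^*\varepsilon^{-2})\to v$. The preceding argument gives convergence to $\Gamma_v$ and the upper bound on the last switching time. For each $s<s^*$, the set $J(X(s))$ contains at least two loads. By (8) and Lemma 3(a), both switch near time $s\varepsilon^{-2}$, which gives the lower bound. ∎

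*Proof of Theorem 2:* **Part (a).** By (7), two solutions $X,\tilde X$ of (6) in the same face satisfy

$$
\tfrac12\tfrac d{ds}\|X-\tilde X\|_*^2=-\sum_{j\in J}(X_j-\tilde X_j)\big(\phi_j(X_j)-\phi_j(\tilde X_j)\big)\ge\kappa|X-\tilde X|^2. \tag{20}
$$

The centre is stationary and the face is bounded. Every other path therefore leaves the face in finite time. Consequently, each slow path reaches some centre in finite time and stays there. Let $\mathcal Z$ be the set of points whose final centre is not a vertex.

We bound its dimension by induction on the dimension $k$ of a face $\mathcal F$. The set $\mathcal Z\cap\mathcal F$ consists of $x^{\mathcal F}$ and of the points whose exit point lies in $\mathcal Z\cap\partial\mathcal F$. For $k=1$ there are no points of the second kind. For $k\ge2$, the set $\mathcal Z\cap\partial\mathcal F$ has dimension at most $k-2$.

By (20), distances between paths do not increase in reversed time. A point of $\mathcal F$ is thus determined by its exit point $e$ and exit time $s$. Let $p,\tilde p$ lie in a fixed compact subset of $\mathcal F$, with exit data $(e,s)$ and $(\tilde e,\tilde s)$, where $s\ge\tilde s$. Flowing from $p$ for time $s-\tilde s$ moves it by at most $C(s-\tilde s)$. The resulting point has the same exit time as $\tilde p$, so (20) gives

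$$
\|p-\tilde p\|_*\le C(s-\tilde s)+\|e-\tilde e\|_* .
$$

Exhausting $\mathcal F$ by compact sets, we see that the points of the second kind form a countable union of Lipschitz images of subsets of $(\mathcal Z\cap\partial\mathcal F)\times\mathbb R$. Their dimension is at most $k-1$.

It remains to show that $\mathcal Z$ is closed. Slow paths depend continuously on their initial point. To see this, given $p_m\to p$, choose solutions with $\varepsilon_m\to0$ whose rescaled allocations approximate the path from $p_m$ within $1/m$ on $[0,m]$, and apply Lemma 5.

If the path from $p$ reaches a vertex $v$, nearby paths therefore come close to $v$. By the limit of (19), they remain close to $v$. There are only finitely many centres, so these paths also end at $v$. The last assertion of (a) now follows from Proposition 1(b).

**Part (b).** Fix $\zeta>0$ smaller than $\eta_p$ for every centre $p$. We first show that, for small $\varepsilon$, every solution eventually stays within $\zeta$ of some centre.

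Suppose that this fails for solutions $z_m$ with $\varepsilon_m\to0$. Let $\Omega\subseteq\Pi$ consist of all subsequential limits of $x_m(t_m)$, over all choices of times $t_m$ at which $z_m$ is settled. By Lemmas 2 and 5, $\Omega$ is nonempty and forward invariant under the slow paths.

Choose $p\in\Omega$ with $|J(p)|$ minimal, and let $\mathcal F$ be its face. By minimality, no path from $\Omega\cap\mathcal F$ can leave $\mathcal F$. Hence $\Omega\cap\mathcal F=\{x^{\mathcal F}\}$ and $p=x^{\mathcal F}$.

Take a subsequence with $x_m(t_m)\to p$. By hypothesis, there is a first later time $t_m'$ at which $|x_m-p|=\zeta$. Lemma 4 gives $y_m(t_m')\to0$. Any limit point of $x_m(t_m')$ therefore belongs to $\Omega\cap\mathcal F$ and differs from $p$. This is a contradiction.

Now consider a solution that eventually stays within $\zeta$ of $p=x^{\mathcal F}$. By Lemma 4, the loads in $K$ stop switching and eventually $|y|\le C\varepsilon$. By Lemma 3(a), the loads in $J$ switch forever. Applying (17) over an interval of length $1/\varepsilon$ gives

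$$
\xi(t+1/\varepsilon)=\xi(t)-\varepsilon L^J\phi(\xi(t))+O\big(\varepsilon^2+\varepsilon\sup|y|\big), \tag{21}
$$

where the supremum is over that interval. Since $L^J\phi(p)=0$ and $\phi_j'\le-\kappa$, identity (7) yields, for all large $t$,

$$
\|\xi(t+1/\varepsilon)-p\|_*\ge(1+c\varepsilon)\|\xi(t)-p\|_*-C\varepsilon^2 .
$$

If $\|\xi(t)-p\|_*$ exceeded $C\varepsilon/c$, iteration would make it unbounded. Hence $|x(t)-p|=O(\varepsilon)$ for all large $t$. ∎

*Proof of Theorem 3:* For (a), choose a ball about $p$, of radius at most $\eta_p$, on which $\phi_j'\ge c$ for all $j\in J$. While the solution stays well inside this ball, (7) and (21) give

$$
\|\xi(t+1/\varepsilon)-p\|_*\le(1-c\varepsilon)\|\xi(t)-p\|_*+C\varepsilon\big(\varepsilon+\sup|y|\big).
$$

By (17), $\xi$ moves by $O(\varepsilon)$ within each step. Together with Lemma 4, this gives

$$
|x(t)-p|\le C(|x(t_\varepsilon)-p|+\varepsilon)
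$$

from time $t_\varepsilon$ until the first exit from the ball. By Lemma 2, no exit occurs when $x^\infty$ is close enough to $p$ and $\varepsilon$ is small.

Lemma 4 now shows that the loads in $K$ stop switching and that eventually $|y|\le C\varepsilon$. The recursion then gives the bound on the upper limit. The loads in $J$ switch forever by Lemma 3(a).

For (b), let $\bar\omega$ and $\gamma$ be the common threshold and offset. For $j\in J$, we have $\phi_j(\bar d_j/2)=\gamma$ and $\phi_j'(\bar d_j/2)>0$. For $\lambda$ near $\gamma$, the equation $\phi_j(p_j)=\lambda$ thus has a solution $p_j(\lambda)$ near $\bar d_j/2$ that increases with $\lambda$ and satisfies $\phi_j'(p_j)>0$.

Put $p_k=\min F_k(\bar\omega)$ for $k\notin J$, and let

$$
\ell=-\mathcal D\bar\omega-\mathbf 1^Tp(\lambda).
$$

Then $\omega^*=\bar\omega$, $p(\lambda)\in\Pi$ and $J(p(\lambda))=J$. As $\lambda$ varies, $\ell$ covers an open interval. Assumption 1 fails for only finitely many values in this interval, so it holds on an open subinterval. ∎
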